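# Metric Vehicle Routing with Several Capacities: The Worst-Case Strength of Pseudo-Polynomial Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Salazar-González compared five relaxations of the *Capacitated Vehicle Routing Problem* that can be solved in pseudo-polynomial time. We ask how far each can fall below the elementary set partitioning bound when vehicles have $d$ capacities, the fleet is unlimited, and costs satisfy the triangle inequality. The best multi-commodity flow bound loses a factor of $\Theta(d)$ in the worst case. The arc-packing bound loses $\Theta(\sqrt d)$ for symmetric costs and $\Theta(d)$ for asymmetric costs. The bound from non-elementary routes can be arbitrarily poor. Yet, when it is combined with arc packing, or merely with subtour elimination, the loss is $O(\log^3 d)$, even for asymmetric costs. This last loss can be $\Omega(\log d/\log\log d)$.

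**Keywords:** vehicle routing, column generation, vector packing, worst-case analysis.

## 1 Introduction

In the *capacitated vehicle routing problem* (CVRP), identical vehicles based at a depot must serve a set of customers at minimum cost. Vehicles often have more than one capacity: weight and volume may both be limited, there may be several compartments, or each route may have to be feasible in several demand scenarios. A demand is then a vector, with one entry for each of $d$ *resources*.

The set partitioning relaxation with elementary routes, called `SPE`, gives a strong lower bound, but its pricing problem is strongly $\mathcal{NP}$-hard. Letchford and Salazar-González [9] studied five substitutes that can be solved in pseudo-polynomial time. These are the set partitioning relaxation with non-elementary routes (`nSP`), the same with subtour elimination (`nSP+SE`), a multi-commodity flow relaxation (`MCF2K`), the arc-packing relaxation (`AP`), and a hybrid (`nSP+AP`).

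All five make sense for $d$ resources, and remain pseudo-polynomial when $d$ is fixed. This raises a question: *which of them stay close to `SPE` as resources are added?* For each relaxation, we consider the supremum of `SPE` divided by its bound, over all instances with $d$ resources, an unlimited fleet, and costs that satisfy the triangle inequality. Table 1 gives our results. None depends on the number of customers.

| Relaxation | Symmetric costs | Asymmetric costs |
|---|---|---|
| `nSP` | unbounded | unbounded |
| `MCF2K` | $\Theta(d)$ | $\Theta(d)$ |
| `AP` | $\Theta(\sqrt d)$ | $\Theta(d)$ |
| `nSP+SE`, `nSP+AP` | $\Omega(\frac{\log d}{\log\log d})$ and $O(\log^3 d)$ | the same |

Table 1: Worst-case ratios between `SPE` and five relaxations.

The main result is the upper bound in the last row. Each ingredient of the hybrid loses at least a power of $d$, whereas the hybrid loses only a power of $\log d$.

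The paper is organized as follows. Section 2 reviews the literature, and Section 3 defines the relaxations. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 lists some remaining questions.

We use the following conventions. Node $0$ is the depot, $V_c$ is the set of customers, and $A$ is the set of all arcs. The costs $c_{ij}$ are non-negative and satisfy the triangle inequality, and the fleet is unlimited. Capacities are scaled to one, so customer $k$ has a non-zero rational demand $q_k=(q_{k1},\dots,q_{kd})\in[0,1]^d$. We write $q(S)=\sum_{k\in S}q_k$, and similarly for other vectors. A set $P$ is *feasible* if $q(P)\le\mathbf 1$, and $\mathcal K$ is the convex hull of the incidence vectors $\chi^P$ of feasible sets. Let $\tau(S)$ be the cost of a cheapest tour through $S\cup\{0\}$, ignoring capacities. Finally, $D_k=c_{0k}+c_{k0}$, $D_0=0$ and $c(x)=\sum c_{ij}x_{ij}$. The name of a relaxation also denotes its optimal value.

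## 2 Literature Review

### 2.1 Formulations with one capacity

Non-elementary routes have long been used to simplify pricing (see, e.g., [5]). The flow formulations `MCF2b` and `MCF2K` come from [8]. The formulation `AP` was derived from `MCF2b` in [9] by Dantzig-Wolfe decomposition. It is shown there that
$$\texttt{MCF2b}\le\texttt{MCF2K}\le\texttt{AP}\le\texttt{nSP+AP}\le\texttt{SPE},\qquad \texttt{nSP}\le\texttt{nSP+SE}\le\texttt{nSP+AP}.$$
The arguments apply unchanged to several resources.

### 2.2 Worst-case results

Svensson, Tarnawski and Végh [12] proved that the subtour relaxation of the asymmetric TSP has a constant integrality gap. We use the version of Traub and Vygen [13]: *if $x$ is a non-negative circulation on $V_c\cup\{0\}$ with at least one unit leaving every non-empty proper subset, then*
$$\tau(V_c)\le 22\,c(x).\tag{1}$$
Together with the tour partitioning of Altinkemer and Gavish [1], this gives a guarantee of $O(d)$ for `MCF2b` (Proposition 1). We know of no earlier guarantee for any of the five relaxations that is $o(d)$ independently of the number of customers.

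Without routing, the problem becomes vector bin packing. For fixed $d$, this has an $O(\log d)$-approximation [2], and that order is best possible unless $\mathcal P=\mathcal{NP}$ [10]. Guruganesh et al. [7] discuss a related network design problem with $d$ demand scenarios, including the basic approximation factors $d$ and $O(\log n)$ for $n$ nodes. In that problem, flows need not be grouped into vehicles.

## 3 Relaxations with Several Capacities

### 3.1 The formulations

All relaxations minimize $c(x)$ over $x\ge0$, subject to
$$x(\delta^+(i))=x(\delta^-(i))=1\qquad(i\in V_c),\tag{2}$$
where $\delta^+$ and $\delta^-$ denote leaving and entering arcs.

A *route* is a closed walk from the depot whose total demand, counted with multiplicity, is at most $\mathbf 1$. In `nSP`, the vector $x$ is a combination of routes $R$ with weights $z_R\ge0$. In `SPE`, no route may repeat a customer. In `nSP+SE`, we add $x(\delta^+(S))\ge1$ for all non-empty $S\subseteq V_c$.

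The *flow system* consists of (2) and the following conditions. For each customer $k$, there is a unit flow $f^k$ from $0$ to $k$ and a unit flow $g^k$ from $k$ to $0$. Neither enters its source or leaves its sink, and
$$f^k(\delta^-(l))=g^l(\delta^+(k))\qquad(k,l\in V_c,\ k\ne l),\tag{3}$$
$$f^k+g^k\le x\qquad(k\in V_c).\tag{4}$$
These conditions imply subtour elimination. They also give $f^j_{ij}=x_{ij}$ for $j\in V_c$, and $g^i_{ij}=x_{ij}$ for $i\in V_c$.

Write $h^k_{ij}=f^k_{ij}+g^k_{ij}$ and $h_{ij}=(h^k_{ij})_{k\in V_c}$. Three relaxations extend the flow system.

- `MCF2b` requires $\sum_k q_kh^k_{ij}\le x_{ij}\mathbf 1$ on every arc.
- `MCF2K` also requires $h_{ij}\in x_{ij}\mathcal K$ on every arc between two customers.
- `AP` has a variable $\Phi_{ij}^{ST}\ge0$ for each arc and each pair of disjoint sets with $S\cup T$ feasible. Here $i\in S$ and $j\in T$, except that $S=\emptyset$ if $i=0$ and $T=\emptyset$ if $j=0$. These variables sum to $x_{ij}$. Those with $k\in T$ sum to $f^k_{ij}$, and those with $k\in S$ sum to $g^k_{ij}$.

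Finally, `nSP+AP` requires the same $x$ to be feasible for both `nSP` and `AP`.

### 3.2 Another representation of arc packing

**Lemma 1** *A solution of the flow system extends to a solution of `AP` if and only if $h_{ij}\in x_{ij}\mathcal K$ for every $(i,j)\in A$.*

**Proof.** Necessity is clear. Conversely, suppose $x_{ij}>0$, and draw a feasible set $P$ with $\mathbb E\chi^P=h_{ij}/x_{ij}$. Put each $k\in P$ into $T$ with probability $f^k_{ij}/h^k_{ij}$, and into $S$ otherwise. The flow system ensures that $(S,T)$ has the required form. Let $\Phi^{ST}_{ij}$ be $x_{ij}$ times its probability. $\square$

An informal explanation in [9] attributes the advantage of `AP` over `MCF2K` to multiple-choice knapsack polytopes. Lemma 1 shows that the advantage comes entirely from the depot arcs.

### 3.3 Prices and light customers

By LP duality, there are *prices* $y_k$ such that
$$y(V_c)=\texttt{SPE},\qquad y(P)\le\tau(P)\quad\text{for every feasible }P.\tag{5}$$
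Since $\tau$ is monotone, replacing negative prices by zero preserves the inequalities. We therefore fix such a vector $y\ge0$ for the rest of Sections 3 and 4. Customers with $D_k=0$ have $y_k=0$ and can be ignored.

Call customer $k$ *light* if $\sum_t e^{-1/q_{kt}}\le1/15$, where $e^{-1/0}=0$, and *heavy* otherwise. Since $e^{-1/s}\le s/e$, a heavy customer satisfies
$$\|q_k\|_1>1/6,\qquad \|q_k\|_\infty>1/\ln(15d).\tag{6}$$
The next proof uses the sorting and deletion method of Chekuri, Quanrud and Torres [4].

**Lemma 2** *If $w\in[0,1]^{V_c}$ is supported on light customers and $\sum_kw_kq_k\le\mathbf 1$, then $w/14\in\mathcal K$.*

**Proof.** Sample each $k$ independently with probability $w_k/7$. Let $Y_{kt}$ be the sum of $q_{lt}$ over the sampled $l\neq k$ with $q_{lt}\le q_{kt}$. Delete $k$ if $q_{kt}+Y_{kt}>1$ for some $t$. The remaining set is feasible, as one sees by considering its largest member in each resource.

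If $s=q_{kt}>0$, convexity gives $\mathbb E e^{2Y_{kt}/s}\le e^{(e^2-1)/(7s)}\le e^{1/s}$. Hence $\Pr(Y_{kt}>1-s)\le e^2e^{-1/s}$. A sampled customer is thus deleted with probability at most $e^2/15<1/2$. Since $\mathcal K$ is down-closed, the result follows. $\square$

Consequently, for any set $S$ of light customers and any $\lambda>0$,
$$w\in[0,\lambda]^S,\quad\sum_{k\in S}w_kq_k\le\lambda\mathbf 1\quad\Longrightarrow\quad\sum_{k\in S}w_ky_k\le14\lambda\,\tau(S).\tag{7}$$

## 4 Upper Bounds

Subsection 4.1 records what standard methods give. Subsection 4.2 treats `AP`, and Subsections 4.3 and 4.4 treat `nSP+SE`.

### 4.1 The flow relaxations

Let OPT denote the integer optimum.

**Proposition 1** *We have $\mathrm{OPT}\le(2d+22)\,\texttt{MCF2b}$ and $\mathrm{OPT}\le(\ln d+24)\,\texttt{SPE}$.*

**Proof.** In a solution of `MCF2b`, we have $c(f^k+g^k)\ge D_k$. Multiplying by $q_{kt}$ and summing gives
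$$\sum_k\|q_k\|_1D_k\le d\,c(x).\tag{8}$$

Following [1], lay out intervals of length $\|q_k\|_\infty$ in tour order, and overlay a randomly shifted unit grid. Give each customer whose interval is hit its own vehicle, and use one vehicle for each remaining stretch. Any set $S$ can thus be served at cost at most $\tau(V_c)+2\sum_{k\in S}\|q_k\|_\infty D_k$. With (1) and (8), this proves the first claim.

For the second, proceed as in [2]. Take a Poisson number of copies of each route of an optimal `SPE` solution, with mean $z_R\ln d$. Each customer is missed with probability $1/d$. Serve the missed customers as above. $\square$

### 4.2 The arc-packing relaxation

**Theorem 1** *For symmetric costs satisfying the triangle inequality, $\texttt{SPE}\le O(\sqrt d)\cdot\texttt{AP}$.*

**Proof.** Let $(x,f,g)$ be feasible for `AP`. We bound the prices of heavy and light customers separately.

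*Heavy customers.* Put $\theta=1/(4\sqrt d)$, $y'_k=(y_k-2\theta D_k)^+$ and $B_i=\{k:c_{ki}<\theta D_k\}$. The function $v\mapsto(\theta D_k-c_{kv})^+$ falls from $\theta D_k$ to $0$ between $k$ and the depot. Along an arc $(i,j)$, it falls by at most $c_{ij}$, and only if $k\in B_i$. Therefore
$$\theta D_k\le\sum_{(i,j):\,k\in B_i}c_{ij}g^k_{ij}.\tag{9}$$

Every $P\subseteq B_i$ has $\tau(P)\le D_i+\sum_{k\in P}2\theta D_k$. If $P$ is feasible, applying (5) to its members with $y'_k>0$ gives $y'(P)\le D_i$. Moreover, $D_i\le3D_k/2$ for $k\in B_i$. So $\sum_{k\in P}y'_k/(\theta D_k)\le6\sqrt d$, and Lemma 1 yields
$$\sum_{k\in B_i}\frac{y'_k}{\theta D_k}\,g^k_{ij}\le6\sqrt d\,x_{ij}.$$
With (9), this gives $y'(V_c)\le6\sqrt d\,c(x)$. By (6) and (8), the terms $2\theta D_k$ of the heavy customers sum to at most $3\sqrt d\,c(x)$. Their total price is thus at most $9\sqrt d\,c(x)$.

*Light customers.* We construct resource prices that vary slowly from node to node. Averaging gradients to obtain such a map is the idea behind the Steiner point, as used in convex body chasing [3, 11].

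List the light customers in the order of an optimal tour. Cut the list greedily into *blocks* $C$ with $1\le\|q(C)\|_\infty\le2$. The remainder is feasible, so its price is at most $\tau(V_c)$. If $\ell_C$ is the length of the path through $C$, then $\sum_C\ell_C\le\tau(V_c)$.

For a family $\mathcal T$ of blocks, a vector $b\in[1,2]^d$ and a node set $U$, define
$$\mathrm{val}_{\mathcal T}(b)=\max\Big\{\sum_{C\in\mathcal T}w_C\,y(C):\ \sum_{C\in\mathcal T}w_C\,q(C)\le b,\ w\ge0\Big\},$$
$$G_U(b)=\max_{\mathcal T}\Big(\mathrm{val}_{\mathcal T}(b)-28\,\tau\big(U\cup\textstyle\bigcup\mathcal T\big)\Big).$$
The constraints force $w_C\le2$, so (7) gives $\mathrm{val}_{\mathcal T}(b)\le28\,\tau(\bigcup\mathcal T)$. Hence $G_{\{0\}}\equiv0$. Adding a detour to a tour shows that
$$|G_{\{i\}}-G_{\{j\}}|\le56c_{ij},\qquad|G_C-G_{\{k\}}|\le56\ell_C\quad(k\in C).\tag{10}$$

Let $b_1,\dots,b_d$ be independent, with density $\rho(s)=30(s-1)^2(2-s)^2$ on $[1,2]$. Each $G_U$ is continuous and piecewise linear, so we may put $\pi_U=\mathbb E\,\nabla G_U(b)$. We abbreviate $\pi_{\{i\}}$ to $\pi_i$. Note that $\pi_0=0$.

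The maximum defining $G_C$ can be restricted to families containing $C$. Almost everywhere, then, $\nabla G_C$ is an optimal dual solution of an LP that has the column $q(C)$ with profit $y(C)$. Thus
$$y(C)\le\pi_C\cdot q(C).\tag{11}$$

The variables $\sigma_t=\rho'(b_t)/\rho(b_t)$ are independent, with mean $0$ and variance $40$. If $F$ is continuous and piecewise linear with $|F|\le\delta$, integration by parts gives
$$|a\cdot\mathbb E\nabla F|=|\mathbb E[F\,(a\cdot\sigma)]|\le\sqrt{40}\,\delta\,\|a\|_2\qquad(a\in\mathbb R^d).$$
With $\Lambda=56\sqrt{40d}$, it follows from (10) that
$$|a\cdot(\pi_i-\pi_j)|\le\Lambda c_{ij}\|a\|_\infty,\qquad|a\cdot(\pi_C-\pi_k)|\le\Lambda\ell_C\|a\|_\infty\quad(k\in C).\tag{12}$$

For $C=\{k_1,\dots,k_m\}$ in path order, we have
$$\pi_{k_1}\cdot q(C)-\sum_{k\in C}\pi_k\cdot q_k=\sum_{s<m}(\pi_{k_s}-\pi_{k_{s+1}})\cdot q(\{k_{s+1},\dots,k_m\}).$$
So (11) and (12) give $y(C)\le\sum_{k\in C}\pi_k\cdot q_k+4\Lambda\ell_C$. Finally, summing over the customers $k$ that lie in blocks,
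$$\sum_k\pi_k\cdot q_k=\sum_{(i,j)\in A}(\pi_i-\pi_j)\cdot\sum_kg^k_{ij}q_k\le\Lambda c(x).$$
By (1), the light customers have total price $O(\sqrt d)\,c(x)$. $\square$

### 4.3 Two lemmas on walks

For `nSP+SE`, we will form new routes by running a random walk on a circulation.

Let $\gamma$ be a circulation whose support is strongly connected on a finite set $W\cup\{0\}$. Loops and parallel arcs are allowed. Let $m_i$ be the flow through node $i$. An *excursion* starts at $0$, repeatedly chooses a leaving arc with probability proportional to $\gamma$, and stops on returning to $0$. Let $\nu$ be its distribution multiplied by $m_0$.

The chain has stationary measure $m$, so the number of traversals of an arc $e$ has $\nu$-integral $\gamma_e$. In particular, if $w_i$ is the number of visits to $i$ divided by $m_i$, then $\int w_i\,d\nu=1$. For a function $\varphi$ on the nodes, always with $\varphi_0=0$, put
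$$\mathcal E(\varphi)=\sum_{(i,j)}\gamma_{ij}(\varphi_i-\varphi_j)^2.$$
The following is an estimate of the standard Feynman-Kac type.

**Lemma 3** *Let $a\in\mathbb R_+^W$ and $H>0$ satisfy $\sum_ia_i\varphi_i^2\le H\mathcal E(\varphi)$ for all $\varphi$. Then $X=a\cdot w$ satisfies*
$$\int_{X>\lambda}X\,d\nu\le2e^{-\lambda/(8H)}\,a(W)\qquad(\lambda>0).$$

**Proof.** Let $\Gamma=(\gamma_{ij})_{i,j\in W}$, $\mathcal L=\mathrm{diag}(m)-\Gamma$ and $\eta=1/(4H)$. As $\gamma$ is a circulation,
$$\varphi^T\mathcal L\varphi=\mathcal E(\varphi)/2\ge2\eta\sum_i a_i\varphi_i^2.\tag{13}$$
Hence $J=\mathrm{diag}(m-\eta a)$ has positive diagonal, and $\varphi^T(J-\Gamma)\varphi\ge\mathcal E(\varphi)/4>0$ for $\varphi\ne0$. Testing with a Perron eigenvector shows that $J^{-1}\Gamma$ has spectral radius below one.

For a walk from $i$ stopped at $0$, let $u_i$ be the expected product of $(1-\eta a_j/m_j)^{-1}$ over all its visits to nodes $j\in W$. Then $u$ is finite and solves $Ju=\Gamma u+(\gamma_{i0})_i$. Since $\mathcal L\mathbf 1=(\gamma_{i0})_i$, the vector $\psi=u-\mathbf 1\ge0$ satisfies
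$$(\mathcal L\psi)_i=\eta a_i(1+\psi_i).\tag{14}$$

Multiplying by $\psi_i$, summing and using (13), we get $\sum a_i\psi_i^2\le\sum a_i\psi_i$. By Cauchy-Schwarz, $\sum a_i\psi_i\le a(W)$. Now sum (14) itself, and use $e^s\le(1-s)^{-1}$:
$$\int(e^{\eta X}-1)\,d\nu\le\sum_i\gamma_{0i}\psi_i=\eta\sum_ia_i(1+\psi_i)\le2\eta\,a(W).$$
The claim follows because $s\le e^{-s/2}(e^s-1)$ for $s\ge0$. $\square$

Next, let $V_j$ be the set of light customers with $2^j\le D_k<2^{j+1}$, for $j\in\mathbb Z$.

**Lemma 4** *Let $R$ be a closed walk from the depot, and let $R_j$ be obtained by skipping all customers outside $V_j$. Then $\sum_jc(R_j)\le120\,c(R)$.*

**Proof.** Along an arc, $c_{0v}$ rises and $c_{v0}$ falls by at most the cost of the arc. Each therefore has total variation at most $2c(R)$. Let traversing $(u,v)$ take time $c_{uv}+|D_u-D_v|$, and interpolate $D$ linearly. The total time is at most $5c(R)$, and $D$ changes at rate at most one.

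Let $t_j$ be the time for which $D\in I_j=(2^{j-1},2^{j+2})$. Then $\sum_j t_j\le15c(R)$. Consider consecutive nodes $u,v$ of a non-empty $R_j$. If $D$ stays in $I_j$ between them, then $c_{uv}$ is at most the elapsed time. Otherwise, $D$ spends time at least $2^{j-1}$ in $I_j$ between them, while $c_{uv}\le D_u+D_v\le2^{j+2}$. Thus $c(R_j)\le8t_j$. $\square$

### 4.4 Non-elementary routes with subtour elimination

**Theorem 2** *For $d\ge2$ and costs satisfying the triangle inequality, whether symmetric or not, $\texttt{SPE}\le O(\log^3d)\cdot(\texttt{nSP+SE})$.*

**Proof.** Let $(x,z)$ be feasible for `nSP+SE`. The customers on a route form a feasible set, and by (6) each heavy one appears fewer than $\ln(15d)$ times. So, by (5), the heavy customers have total price at most $\ln(15d)\,c(x)$.

Now fix a non-empty class $V_j$. Restrict the routes to $V_j$ and discard the empty ones. Let $K$ be their total weight and $L$ their total weighted cost, so that $2^jK\le L$. Restrict an optimal tour of $V_c$ likewise, and let $T$ be its cost. By (1) and Lemma 4, it suffices to prove
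$$y(V_j)=O(\log^3d)\,(L+T).\tag{15}$$

*Step 1: short routes.* For each route, consider the polytope of multipliers $\alpha\ge0$ on its visits $v$ such that $\sum_v\alpha_vq_v=\sum_vq_v$. Its vertices have at most $d$ positive entries. Write the all-ones vector as a convex combination of vertices, split the weight of the route accordingly, and skip the visits with $\alpha_v=0$.

We obtain *short routes*, with weights again called $z_R$. Each has at most $d$ visits and satisfies $\sum_v\alpha_vq_v\le\mathbf 1$. Their total weight is $K$ and their cost is at most $L$. For each $k\in V_j$, the sum of $z_R\alpha_v$ over all visits to $k$ is one. Let $p_k\le1$ be the sum of $z_R$ over these visits.

*Step 2: blocks.* Cut the tour into consecutive blocks $C_1,\dots,C_N$, with $p(C_i)\le2$ for all $i$ and $p(C_i)\ge1$ for $i<N$. By Step 1, $q(C_i)\le p(C_i)\mathbf 1\le2\cdot\mathbf 1$.

Let $a_i^t$ be the $t$-th entry of $q(C_i)$, and put $a_i^0=p(C_i)/d$. For any function $\varphi$ on the blocks, Step 1 gives
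$$\sum_ia_i^t\varphi_i^2\le\sum_Rz_R\max\{\varphi_i^2:R\text{ visits }C_i\}\qquad(t=0,\dots,d).\tag{16}$$
In particular, $\sum_ia^t_i\le K$.

*Step 3: shortcuts at all scales.* We use dyadic chaining, as in the Rademacher-Menshov inequality. Let $\kappa=\lceil\log_2(d+1)\rceil$. The *$s$-th thinning* of a walk $0,k_1,\dots,k_m,0$ keeps the depot and the visits whose index is divisible by $2^s$. By clearing binary digits from the right, any index $i$ is joined to the index $2^\kappa\lfloor i/2^\kappa\rfloor$ by at most $\kappa$ arcs from distinct thinnings.

Take the thinnings $s=0,\dots,\kappa-1$ of every short route, with weight $z_R$. Also take those of the walk through the first customers of $C_1,\dots,C_N$, with weight one. The total cost is at most $\kappa(L+T)$. Contracting each block gives a circulation $\gamma'$, with quadratic form $\mathcal E'$, in which the flow through $C_i$ is $\mu_i\le3\kappa$.

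Every visit of a short route has index below $2^\kappa$, and is therefore joined to the depot as above. Cauchy-Schwarz and (16) give
$$\sum_ia^t_i\varphi_i^2\le\kappa\,\mathcal E'(\varphi)\qquad(t=0,\dots,d).\tag{17}$$
We also claim that
$$\varphi_i^2\le9\kappa\,\mathcal E'(\varphi)\qquad(i=1,\dots,N).\tag{18}$$

To see this, put $\omega=\sqrt{\kappa\mathcal E'(\varphi)}$ and divide $0,\dots,N$ into groups of $2^\kappa$ consecutive indices, the last possibly shorter. Every value of $\varphi$ in a group is within $\omega$ of the first one. So it suffices to find one index with $|\varphi_i|\le\omega$ in each group. The index $0$ qualifies, and so does $N$, which is joined to the depot by an arc of weight one. Any other group has more than $d$ indices with $a_i^0\ge1/d$, and (17) supplies one.

*Step 4: undoing the contraction.* A vehicle cannot move freely inside a block, since costs may be asymmetric. Let $v_i$ be a new node at the last customer of $C_i$, for $0<i<N$, and let $v_0=v_N=0$. Let $\ell_i$ be the length of the tour from $v_{i-1}$ to $v_i$.

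Move the tail of every arc of $\gamma'$ leaving $C_i$ to $v_{i-1}$, and the head of every arc entering $C_i$ to $v_i$. Then send $6\kappa-\mu_i$ units along $v_{i-1}\to C_i\to v_i$. The result is a strongly connected circulation $\gamma$.

Passing through the node $C_i$ now means following the tour through the whole block, at cost $\ell_i$. Moving one end of an arc adds at most $\ell_i$ to its cost. Hence
$$c(\gamma)\le\kappa(L+T)+\sum_i(6\kappa+\mu_i)\ell_i\le10\kappa(L+T).\tag{19}$$

The ends of an arc of $\gamma'$ are joined, ignoring directions, by its moved copy and at most two tour arcs. Each tour arc at $C_i$ is used in this way with total weight $\mu_i\le6\kappa-\mu_i$. Therefore $\mathcal E'\le3\mathcal E$. By (17) and (18), Lemma 3 applies with $H=27\kappa$, both to each $a^t$ and to the unit vector of each block.

*Step 5: loading the excursions.* Put $\lambda=8H\ln(2d(d+1))$. Let $w_i$ refer to the node $C_i$, and let $X_t=a^t\cdot w$. Lemma 3 gives
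$$\int_{w_i>\lambda}w_i\,d\nu\le\frac12,\qquad\int_{X_t>\lambda}X_t\,d\nu\le\frac K{d(d+1)}.$$
Call an excursion *bad* if $X_t>\lambda$ for some $t\in\{0,\dots,d\}$. We split the terms of
$$y(V_j)=\int\sum_iw_i\,y(C_i)\,d\nu$$
into three kinds.

First, the terms with $w_i>\lambda$ contribute at most $y(V_j)/2$.

Second, consider the bad excursions, and let $\beta_i=\int_{\rm bad}w_i\,d\nu\le1$. Then
$$\sum_{i<N}\beta_i\le d\int_{\rm bad}X_0\,d\nu\le d\sum_{t=0}^d\int_{X_t>\lambda}X_t\,d\nu\le K.$$
By (7), $y(C_i)\le28\tau(C_i)$. Also, $\tau(C_i)\le\ell_i+2^{j+2}$ and $\tau(C_N)\le T$. So these excursions contribute at most $28(2T+4L)$.

Third, on any other excursion, (7) bounds the sum of the remaining terms by $14\lambda$ times the cost of the excursion. These terms contribute at most $14\lambda\,c(\gamma)$.

Since $\kappa=O(\log d)$ and $\lambda=O(\log^2d)$, inequality (19) now gives (15). $\square$

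**Corollary 1** *Under the assumptions of Theorem 2, `nSP+SE` and `nSP+AP` have integrality gap $O(\log^4d)$.*

**Proof.** Combine Theorem 2 with Proposition 1. $\square$

## 5 Worst-Case Instances

The weakness of `nSP` is familiar, and is present already for $d=1$. Take two customers of demand $1/(2r)$ at the same place. A route that visits each of them $r$ times, with weight $1/r$, costs only $\texttt{SPE}/r$.

The other lower bounds share one construction. Since unused resources can always be added, it suffices to treat the values of $d$ that it produces.

### 5.1 Building solutions of the flow system

Take a strongly connected network on the depot and a set of *sites*, with a circulation $Z$ such that $Z_e\ge3$ on every arc. Travel costs are shortest-path distances. Place some *main* customers at the sites. For each of them, choose a simple path from the depot to its site and a simple path back, with no arc in common. Let $U_e$ be the set of main customers whose paths use $e$.

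Add $N$ *auxiliary* customers at every site. They demand only one extra resource, in an amount so small that it is never binding below. The *copies* of a network arc are the arcs between auxiliary customers at its two ends, with the depot standing for itself.

**Lemma 5** *For large $N$, the flow system has a solution of cost at most $c(Z)$ with the following property. Restricted to the main customers, $h_{ij}$ equals $x_{ij}\chi^{U_e}/Z_e$ on each copy of $e$, and its entries sum to at most $x_{ij}$ on every other arc.*

**Proof.** Spread $Z_e$ evenly over the copies of $e$. Put $x_{uk}=x_{ku}=1/N$ for each main $k$ and each auxiliary $u$ at the same site. Complete (2) by a constant value on the arcs between auxiliary customers of each site. This value is $(1-o(1))/N$.

For a main customer $k$, obtain $f^k$ and $g^k$ by following its two paths, using a uniformly random auxiliary customer at each site. At sites missed by a path, add a uniform circulation to the corresponding flow, so that it sends $1/N$ through every auxiliary customer. These circulations use only $O(N^{-2})$ per arc. This gives (4) for $k$, and the stated property.

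For an auxiliary customer $l$, define $f^l$ by a random path. Choose its last arc $(v,l)$ with probability $x_{vl}$. If $v\ne0$, reach $v$ along a fixed simple network path to its site. Use a uniformly random auxiliary customer other than $l$ at each site, except that $v$ itself is used at the last site if it is auxiliary. Define $g^l$ in the reverse manner.

On arcs incident with $l$, we have $f^l+g^l=x$. On any other copy of a network arc, $f^l+g^l\le(2+o(1))x/Z_e\le x$. On the remaining arcs, the flows are $O(N^{-2})$.

Now add uniformly spread 2-cycles, so that $f^l$ and $g^l$ each send $1/N$ through every main customer. (This already holds at the site of $l$.) The flow through an auxiliary customer other than $l$ is then $O(1/N)$ and depends only on its site. Raise it to $1/4$ by uniform circulations within the sites, avoiding $l$. For large $N$, (4) still holds.

Finally, both sides of (3) equal $0$, $1/N$ or $1/4$, according as two, one or none of the customers involved are main. $\square$

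By Lemma 1, this solution is feasible for `AP` whenever $\chi^{U_e}/Z_e\in\mathcal K$ for every network arc $e$. To bound `SPE` from below, we give prices satisfying the inequalities in (5), with price zero for auxiliary customers.

### 5.2 The flow and arc-packing relaxations

**Theorem 3** *For every integer $r\ge3$, there are instances satisfying the triangle inequality with:*

1. *symmetric costs, $d=r+1$ and $\texttt{SPE}\ge(r/3)\,\texttt{MCF2K}$;*
2. *symmetric costs, $d=2r^2+1$ and $\texttt{SPE}\ge(r/4)\,\texttt{AP}$;*
3. *asymmetric costs, $d=r+1$ and $\texttt{SPE}\ge(r/3)\,\texttt{AP}$.*

**Proof.** *Part 1.* Use one site at distance one from the depot, with $Z=3$ in both directions. It has $r$ main customers, with $q_{kk}=1$ and $q_{kt}=1/r$ for the other $t\le r$. One third of their total demand fits in a vehicle, and all copies of network arcs are depot arcs. So $\texttt{MCF2K}\le6$. No two main customers fit together, so $\texttt{SPE}\ge2r$.

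For the other parts, we use a threshold-graph encoding (cf. [6]). Each main customer will have a *level* in $\{1,\dots,r\}$. Let $M-1$ be the number of main customers. Let $B$ and $B'$ be disjoint sets of them, where the levels in $B$ are distinct. Define a resource $[B,B']$ as follows. A customer of level $j$ demands $M^{j-r-2}$ if it is in $B'$, demands $1-(M-1)M^{j-r-2}$ if it is in $B$, and demands nothing otherwise. A set violates this resource exactly when it contains two members of $B$, or a member of $B$ and a member of $B'$ of higher level.

*Part 2.* Join the depot to a hub by arcs of length $r$ in both directions, with $Z=r$. Join the hub to leaves indexed by $\mathbb Z_r^2$, by arcs of length one in both directions, with $Z=3$. Then $c(Z)=8r^2$. Leaf $s$ has a main customer $(s,j)$ of each level $j$.

For each $s\in\mathbb Z_r^2$ and each $v\in\{(1,0),(0,1)\}$, introduce the resource $[B,B']$ in which $B=\{(s+jv,j):1\le j\le r\}$, and $B'$ consists of the main customers at leaves off the line $s+\mathbb Z_rv$.

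The customers of one leaf form a feasible set, and so do those of one level. On the other hand, take $(s,j)$ and $(s',j')$ with $s\neq s'$ and $j<j'$. For some $v$, the line $s+\mathbb Z_rv$ misses $s'$, and the pair violates the resource indexed by $s-jv$ and $v$. So every feasible set of main customers lies in one leaf or in one level.

For a leaf arc, $U_e$ is feasible. For a depot arc, $U_e$ is the union of the $r$ levels. Thus $\texttt{AP}\le8r^2$. A price of two for each main customer satisfies the inequalities in (5), so $\texttt{SPE}\ge2r^3$.

*Part 3.* Take sites $o_0,\dots,o_{r-1}$ and $s_{ij}$ for $1\le i,j\le r$, and let $o_r$ be the depot. The arc from the depot to $o_0$ has length one and $Z=3r$. The arcs $o_{i-1}\to s_{ij}\to o_i$ have length zero and $Z=3$.

Site $s_{ij}$ has a main customer $(i,j)$ of level $i$, whose two paths together pass through $s_{i'i}$ for every $i'\ne i$. For each $j$, introduce $[B,B']$, where $B=\{(i,j):1\le i\le r\}$ and $B'$ contains all other main customers. A set of main customers is then feasible exactly when it lies in one level.

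On the arc of length one, $U_e$ is the union of $r$ levels. On any other arc, it is the union of at most two feasible sets. So $\texttt{AP}\le3r$. A tour through $m$ main customers of the same level uses the arc of length one at least $m$ times. Unit prices therefore give $\texttt{SPE}\ge r^2$. $\square$

### 5.3 The hybrid relaxation

**Theorem 4** *For every integer $r\ge6$, there is an instance with symmetric costs satisfying the triangle inequality, $d=r^{3r}+1$, and $\texttt{SPE}\ge\Omega(r)\cdot(\texttt{nSP+AP})$.*

**Proof.** Join the depot to a hub at distance $r^2$, with $Z=14r$ in both directions. Join the hub to $r^3$ leaves at distance one, with $Z=3$ in both directions. Then $c(Z)=34r^3$.

At each leaf $s$, place a main customer $(s,S)$ for every set $S$ of $r^2$ leaves containing $s$. Let $M=\binom{r^3-1}{r^2-1}$ be the number of these customers per leaf. Introduce a resource for every sequence $t$ of $r$ leaves. Customer $(s,S)$ demands $1/M$ of it if exactly one entry of $t$ lies in $S$ and that entry is $s$. Otherwise it demands none.

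*The point $x$ of Lemma 5 is feasible for `AP`.* The main customers of a leaf form a feasible set. All main customers are light, since $r^{3r}e^{-M}\le1/15$, and their total demand is at most $r\mathbf 1$. So Lemma 2 gives $\chi^{U_e}/(14r)\in\mathcal K$ for the depot arcs.

*It is also feasible for `nSP`.* For each $S$, take a walk of weight $1/M$ that goes from the hub to each $s\in S$ and back, visiting $(s,S)$ exactly $M$ times. This walk respects all capacities. Together, these walks put weight one on each leaf arc and weight $r$ on each depot arc. Add a walk of weight two through all leaves, and one of weight $13r-2$ to the hub alone, neither visiting main customers.

Make every stop at a site, including those just before and after each main visit, at an independently and uniformly chosen auxiliary customer. This reproduces $x$, except on the arcs between auxiliary customers of the same site. There, $x$ has a constant value $\xi<1$. With probability $\xi/2$, splice an Euler tour of these arcs into the walk of weight two. Hence $\texttt{nSP+AP}\le34r^3$.

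*The value of `SPE`.* Let $P$ be a feasible set of main customers, occupying a set $U$ of $u\ge1$ leaves. We claim that
$$|P|\le M(r+e^6u/r).\tag{20}$$
This is clear if $u\le r$, so assume $u>r$.

For $s\in U$ and a uniformly random $S\ni s$, the variable $|S\cap U|-1$ is hypergeometric, with mean and variance at most $u/r$. By Chebyshev's inequality, $|S\cap U|>3u/r$ has probability at most $r/u$. At most $rM$ members of $P$ are of this kind.

Now draw $t$ uniformly from $U^r$. Each other member of $P$ has positive demand for $t$ with probability at least $(r/u)(1-3/r)^{r-1}\ge e^{-6}r/u$. Since the expected load is at most one, there are at most $e^6Mu/r$ such members. This proves (20).

As $\tau(P)=2r^2+2u$, the price $2e^{-6}r/M$ for each main customer satisfies the inequalities in (5). Thus $\texttt{SPE}\ge2e^{-6}r^4$. $\square$

Proposition 1 and Theorems 1–4, together with the dominance relations of Subsection 2.1, establish the last three rows of Table 1.

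## 6 Conclusion

With several capacities, metric costs and an unlimited fleet, the relaxations of [9] behave very differently in the worst case. For symmetric costs, convexifying the loads on the depot arcs reduces the loss from $\Theta(d)$ to $\Theta(\sqrt d)$. Combining non-elementary routes with subtour elimination reduces it to a power of $\log d$, with or without symmetry.

The exact order in the last row of Table 1 remains open. We also do not know whether `nSP+AP` has a better worst-case order than `nSP+SE`. Finally, our instances are designed to be extreme, and we report no computations. It would be useful to learn whether `nSP+SE` overtakes `AP` on practical symmetric instances as compartments or scenarios are added.
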